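\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Opt}{\textnormal{\textsc{Optimize}}}
\newcommand{\Comp}{\textnormal{\textsc{Complete}}}

\title{The Complexity of Testing a Representative Agent\\ in Combinatorial Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether aggregate selections from a collection of binary polytopes can be explained by one agent with a separable concave utility. Ruan, Murthy and Natarajan (2025) reduce this question to a linear program when an inequality description of the polytopes is available. We remove that assumption. The test runs in polynomial time whenever linear optimization does, and it is a polynomial-sized linear program even for nonbipartite perfect matchings, whose polytope has no compact formulation. Our main result is a converse. For every full-dimensional feasible set whose elements may be replicated, yes/no answers from the test suffice to optimize any linear function, given an affine basis and a feasibility oracle. For knapsack and traveling salesman constraints, the test is coNP-complete with just two observations. Finally, we prove a dichotomy. On delta-matroids the test is a search for a cycle in a graph. On every other feasible set, with replication, it is P-complete and can require marginal utilities with exponential spread.
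\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Records of routes, matchings and bundles often reach an analyst as frequencies: the share of travelers on each link, or the share of baskets containing each item. Before using a model to predict how these frequencies respond to a new set of available items, the analyst needs to know whether the model can explain the frequencies already seen. This paper determines how hard that check is.

We work with the separable representative agent model (s-RAM). A set $\X\subseteq\{0,1\}^n$ describes the feasible selections. In observation $k$ some elements are unavailable, which leaves a subset $\X^k$, and the model predicts the frequency vector
\begin{equation}\tag{s-RAM}
p^k=\arg\max_{x\in\conv(\X^k)}\Big\{\nu^\top x-\sum_{j}c_j(x_j)\Big\}.
\end{equation}
The utilities $\nu_j$ and the strictly convex functions $c_j$ are unknown and common to all observations.

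The main theorem of \citet{RMN} tests this model with a linear program. It assumes an explicit system of $m$ inequalities describing $\conv(\X)$, and uses one multiplier per inequality and observation. This is efficient for paths and assignments. For general matchings or matroids, however, $m$ is exponential. Those authors leave open the settings without such a description, and name the traveling salesman and knapsack problems as examples. A second question is whether linear programming is needed at all, since the test for the choice of a single item is an acyclicity condition \citep{FIS,RLMN}. Table~\ref{tab:summary} summarizes our answers.

\begin{table}[ht]
\centering\small
\caption{Testing s-RAM in example environments}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Feasible selections & \citet{RMN} & This paper\\
\midrule
Matroids, delta-matroids & exponential LP in general & cycle search\\
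Paths, assignments (parallel links) & polynomial LP & P-complete\\
Perfect matchings, matroid intersection & exponential LP in general & polynomial LP\\
Any set with efficient optimization & not covered & polynomial time\\
Knapsack, traveling salesman & left open & coNP-complete\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item \textbf{A test without a description of the polytope.} For every $\X$, representability can be decided in polynomial time with a linear optimization oracle. It is a polynomial-sized linear program whenever the cones at the vertices of $\conv(\X)$ have compact formulations, even if the polytope has none (Theorem~\ref{thm:test}).

\item \textbf{Testing is as hard as optimizing.} The input to the test contains no objective function. Nevertheless, on any full-dimensional $\X$ whose elements may be replicated, the test can be used to maximize any linear function, given an affine basis and a feasibility oracle (Theorem~\ref{thm:equiv}). For packing constraints, testing is therefore tractable exactly when optimization is.

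\item \textbf{The two open examples.} For knapsack and traveling salesman constraints the test is coNP-complete. This holds with two observations, without replication, and with all the individual choices listed (Theorem~\ref{thm:conp}).

\item \textbf{The exact reach of acyclicity.} If $\X$ is a delta-matroid, representability is an acyclicity condition. For every other $\X$, the test with replication can encode all of linear programming (Theorem~\ref{thm:dich}).
\end{enumerate}

Section~\ref{sec:model} sets up the problem and reviews earlier work. Section~\ref{sec:test} gives the general test, Section~\ref{sec:opt} its converse, and Section~\ref{sec:cycle} the dichotomy. The proofs are in Appendix~\ref{app:proofs}.

\section{Model Description and Related Literature}\label{sec:model}

\subsection{Problem Description}

Let $\X\subseteq\{0,1\}^n$ be nonempty. Observation $k\in[K]$ consists of a \emph{menu} $I^k\subseteq[n]$ and a vector $p^k\in\conv(\X^k)$, where
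\[
\X^k=\{x\in\X: x_j=0\text{ for all }j\notin I^k\}.
\]
In algorithmic statements the $p^k$ are rational. The data are \emph{itemized} if each $p^k$ is also given as a convex combination, with positive rational weights, of \emph{listed} members of $\X^k$. This is the case when individual choices are recorded. All our hardness results hold for itemized data, so none of them comes from the difficulty of checking that $p^k\in\conv(\X^k)$.

To classify a single set $\X$, we need to allow datasets of unbounded size on it. A \emph{replication} of $\X$ replaces each element by any number of \emph{variants}, such as parallel links in a network or brands of a product. A feasible selection is a member of $\X$ with one variant chosen for each selected element. This is an instance of the same model on a larger ground set, so each variant has its own utility. We consider three problems.
\begin{itemize}
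\item $\Test(\X)$: given itemized data on a replication of $\X$, in which each menu has at most one variant of each element, decide whether some s-RAM generates the data.
\item $\Opt(\X)$: maximize a given integer linear function over $\X$.
\item $\Comp(\X)$: given values for some coordinates, find a member of $\X$ with those values or report that none exists.
\end{itemize}

\subsection{The s-RAM Model}

We keep the first assumption of \citet{RMN} and make no assumption on $\conv(\X)$.
\begin{assumption}\label{asp}
Each $c_j$ is strictly convex and continuously differentiable on $[0,1]$.
\end{assumption}
The \emph{marginal utility} $u_j(t)=\nu_j-c_j'(t)$ is then continuous and strictly decreasing, and every such function arises in this way. By first-order optimality, the model generates observation $k$ if and only if
\begin{equation}\label{eq:foc}
\sum_{j\in I^k}u_j(p^k_j)\,(x_j-p^k_j)\le 0\qquad\text{for all }x\in\X^k.
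\end{equation}
For itemized data, \eqref{eq:foc} says that every listed member maximizes $\sum_j u_j(p_j^k)x_j$ over $\X^k$. The data are \emph{representable} if one collection $(u_j)$ satisfies \eqref{eq:foc} for all $k$.

\subsection{Related Literature}

The paper draws on revealed preference, inverse optimization and polyhedral combinatorics.

\subsubsection{Tests of Separable Utility}
Replacing an unknown utility by finitely many marginal utilities goes back to \citet{Afriat} and, for additive utility, \citet{Varian}. On the simplex, \citet{FIS} characterize additive perturbed utility by acyclicity. \citet{RLMN} characterize the marginal distribution model of \citet{NST}, a probabilistic form of s-RAM, by a ranking of the menus. The closest work is \citet{RMN}, whose interpolation argument we reuse. \citet{Echenique} shows that testing weak separability on budget sets is NP-hard. The difficulty there comes from the class of utilities, whereas here it comes from the feasible set.

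\subsubsection{Inverse Optimization}
\citet{AO} solve inverse problems by the ellipsoid method with the forward problem as the separation oracle. Theorem~\ref{thm:test}(a) applies their idea. \citet{SWZ} and \citet{Schulz} show that optimization over $0$--$1$ sets is equivalent to augmentation, to testing optimality and to inverse optimization; see also \citet{BR}. Each of these problems takes an objective vector as input. The test for s-RAM does not, and it may choose any utility that fits. The new step in Theorem~\ref{thm:equiv} is to force a prescribed objective through observed choices alone, or else to certify that the greedy solution is optimal. The final passage from testing optimality to optimization follows those papers.

\subsubsection{Local Structure of Binary Polytopes}
The perfect matching polytope has no subexponential extended formulation \citep{Rothvoss}, but its vertex cones have formulations of cubic size \citep{VE}. \citet{WW} study such cones in general. They also use the device, which we borrow, of passing from a point to a vertex of its minimal face. Delta-matroids are due to \citet{Bouchet87}, and we use their description by polytope edges \citep{BGW,EFLS}. Our graph with two signed copies of each unknown is modeled on the implication graph of \citet{APT}. Expressing sums through indifferences is a basic idea of conjoint measurement \citep{KLST}.

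\section{Step 1: Checking Representability on Any Feasible Set}\label{sec:test}

Let $V_j=\{p^k_j: k\in[K],\ j\in I^k\}$ be the set of frequencies observed for element $j$. For $v\in\X$, a \emph{local formulation of size $r$ at $v$} is a pair of matrices $B,D$, where $D$ has $r$ rows, such that
\[
\cone\{x-v:x\in\X\}=\{By: Dy\le 0\}.
\]

\begin{theorem}[Characterization on arbitrary binary sets]\label{thm:test}
Under Assumption~\ref{asp}, the data are representable if and only if there are numbers $(h_{jt}: j\in[n],\,t\in V_j)$ such that
\begin{subequations}\label{eq:sys}
\begin{align}
h_{jt}&\ge h_{jt'}+1 &&\text{for all $j$ and consecutive $t<t'$ in $V_j$},\label{eq:mono}\\
\sum_{j\in I^k}h_{j,p^k_j}\,(x_j-p^k_j)&\le 0 &&\text{for all $k\in[K]$ and $x\in\X^k$}.\label{eq:normal}
\end{align}
\end{subequations}
Moreover:
\begin{enumerate}
\item[(a)] With an oracle for $\Opt(\X)$, one can decide representability, and construct a representation if one exists, in polynomial time. The data need not be itemized.
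\item[(b)] For each $k$, let $v^k\in\X^k$ have positive weight in some convex decomposition of $p^k$. Given local formulations of size at most $r$ at $v^1,\dots,v^K$, representability is equivalent to the feasibility of a linear program with $O(K(n+r))$ variables and constraints.
\end{enumerate}
\end{theorem}

The first example compares the theorem with that of \citet{RMN}. The second shows that part (b) reaches further.

\begin{example}[Explicit polytopes]
Suppose $\conv(\X)=\{x\in[0,1]^n:Ax\le b\}$ with $m$ rows. The constraints tight at a vertex form a local formulation of size at most $m+n$. So part (b) gives a polynomial-sized program in the setting of \citet{RMN}.

Their theorem, as stated, leaves the multipliers of $Ax\le b$ unrestricted. This is correct when the rows are equations, as for paths and assignments. For inequalities, sign and complementary slackness conditions are also needed. For instance, take $x_1+x_2\le1$, with $p^1_1=1/4$ on the menu $\{1\}$ and $p^2=(1/2,1/2)$ on the menu $\{1,2\}$. Their conditions ask only for two multipliers with $\lambda^1<\lambda^2$. But \eqref{eq:foc} gives $u_1(1/4)=0\le u_1(1/2)$, so these data are not representable. System \eqref{eq:sys} handles both kinds of rows.
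\end{example}

\begin{example}[Matchings and matroid intersection]
Let $\X$ be the set of perfect matchings of the complete graph on $N$ nodes, so that a menu is an arbitrary graph. Every extended formulation of $\conv(\X)$ has size $2^{\Omega(N)}$ \citep{Rothvoss}. Every vertex, however, has a local formulation of size $O(N^3)$ (\citealp{VE}; \citealp[Corollary~8]{WW}). The test is therefore a linear program with $O(KN^3)$ variables and constraints.

Next let $\X$ consist of the common independent sets of two matroids. Its convex hull is the intersection of the two independence polytopes \citep{Edmonds}. A vertex cone is thus the intersection of two cones, each generated by $O(n^2)$ additions, deletions and swaps. The program has $O(Kn^2)$ variables and constraints.
\end{example}

\section{Step 2: Recovering an Optimizer from the Test}\label{sec:opt}

One might hope that the oracle in Theorem~\ref{thm:test}(a) can be avoided, since the test asks only whether some utility fits. We now show that in broad generality it cannot.

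\subsection{An Equivalence Between Testing and Optimization}

\begin{theorem}[Testing and optimization]\label{thm:equiv}
There is an algorithm that, for every $\X\subseteq\{0,1\}^n$ given with $n+1$ affinely independent members, solves $\Opt(\X)$ in polynomial time using oracles for $\Test(\X)$ and $\Comp(\X)$. Conversely, for every $\X$, both $\Test(\X)$ and $\Comp(\X)$ can be solved in polynomial time using an oracle for $\Opt(\X)$.
\end{theorem}

The proof looks for a local failure of the matroid exchange axiom. Such a failure lets one observation force a marginal utility to equal the sum of two others, and repeated sums produce any integer objective. Until a failure is found, the algorithm runs the greedy method and uses the test to check its output. A failed check is then converted into a failure of the axiom.

Suppose $\X$ is downward closed. After deleting the elements that are never feasible, it contains $0$ and the unit vectors, and $\Comp(\X)$ is a single membership query. This gives the following.

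\begin{corollary}
Consider any class of downward closed sets $\X$ with a polynomial-time membership test. Then $\Test$ is solvable in polynomial time on the class if and only if $\Opt$ is.
\end{corollary}

\subsection{Knapsack and Traveling Salesman Constraints}

For the two examples raised by \citet{RMN}, hardness needs neither replication nor many observations.

\begin{theorem}[Two observations suffice for hardness]\label{thm:conp}
Deciding whether itemized data with $K=2$ are representable is coNP-complete in each of the following cases:
\begin{enumerate}
\item[(a)] $\X=\{x\in\{0,1\}^n:a^\top x\le b\}$, with positive integers $a_j,b$ given in binary;
\item[(b)] $\X$ is the set of Hamiltonian cycles of a complete graph.
\end{enumerate}
\end{theorem}

The number of observations cannot be lowered, because a single observation is always represented by $u_j(t)=p^1_j-t$.

\section{Step \texorpdfstring{$1'$}{1'}: Replacing the Linear Program by a Cycle Search}\label{sec:cycle}

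We return to Step 1 and ask when it can be carried out without linear programming.

\subsection{The Exchange Graph}

The set $\X$ is a \emph{delta-matroid} if the two ends of every edge of $\conv(\X)$ differ in at most two coordinates \citep[Definition~1.3]{EFLS}. Examples are the bases of a matroid, such as spanning trees, and its independent sets, such as bundles of bounded size. The node sets of the matchings of any graph also form a delta-matroid \citep{Bouchet89}.

For itemized data, the \emph{exchange graph} has nodes $(j,t,\sigma)$ with $t\in V_j$ and $\sigma\in\{+1,-1\}$. On a replication, $j$ ranges over the variants. The node $(j,t,\sigma)$ stands for the number $\sigma h_{jt}$, and an arc says that its tail is at least its head. There are three kinds of arcs.
\begin{itemize}
\item For consecutive $t<t'$ in $V_j$, there are \emph{strict} arcs $(j,t,+1)\to(j,t',+1)$ and $(j,t',-1)\to(j,t,-1)$.
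\item If $v$ is listed in observation $k$ and $v+\sigma e_i\in\X^k$, there is an arc $(i,p^k_i,-\sigma)\to(i,p^k_i,\sigma)$.
\item If $v$ is listed in observation $k$ and $v+\sigma e_i+\tau e_j\in\X^k$ with $i\ne j$, there are arcs $(i,p^k_i,-\sigma)\to(j,p^k_j,\tau)$ and $(j,p^k_j,-\tau)\to(i,p^k_i,\sigma)$.
\end{itemize}

\subsection{A Dichotomy over All Feasible Sets}

A \emph{drop} of a representation is a difference $u_j(t)-u_j(t')$ for consecutive $t<t'$ in $V_j$. The \emph{spread} is the ratio of the largest drop to the smallest, or $1$ if there are no drops.

\begin{theorem}[Acyclicity or linear programming]\label{thm:dich}
Let $\X\subseteq\{0,1\}^n$ be nonempty.
\begin{enumerate}
\item[(a)] Suppose $\X$ is a delta-matroid. An instance of $\Test(\X)$ is representable if and only if no directed cycle of its exchange graph contains a strict arc. With $R$ listed members in total, this can be checked with $O(n^2R)$ operations and membership queries, after sorting the frequencies. Representable data have a representation with spread at most $2nK$.
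\item[(b)] Suppose $\X$ is fixed and is not a delta-matroid. Then $\Test(\X)$ is P-complete under logarithmic-space reductions. For every $M\ge2$ there is a representable instance with $K=4M$, all of whose representations have spread at least $2^{M-1}$. Both claims hold with all frequencies in $\{0,\frac14,\frac12,\frac34,1\}$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{NL}=\mathrm{P}$, the delta-matroids are exactly the fixed sets whose test reduces in logarithmic space to the absence of a cycle. The separation between linear and exponential spread needs no complexity assumption.

\begin{example}[Paths and assignments]
Consider a direct link together with a detour of two links, so that $\X=\{(1,0,0),(0,1,1)\}$. This is not a delta-matroid. Hence testing route choice is P-complete already on three-node networks with parallel links. The same holds for the $2\times2$ assignment problem, whose two solutions differ in four coordinates. In these settings the test of \citet{RMN} uses the full power of linear programming. Their cardinality-constrained example falls under part (a).
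\end{example}

\section{Conclusion and Future Work}

Testing a separable representative agent does not require a description of the feasible polytope. Efficient linear optimization is always sufficient, and under the conditions of Theorem~\ref{thm:equiv} it is necessary. Among fixed feasible sets with replication, delta-matroids mark the boundary between a cycle search and general linear programming.

Two questions remain. Our converse assumes full dimension, so we treated tours by a separate reduction. We do not know whether an affine basis of a lower-dimensional $\X$ always suffices. Also, all our results concern exact representability. It would be useful to know whether an approximation scheme for optimization, as exists for knapsack, yields an approximate test.

\appendix
\section{Proofs of the Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:test}}

\emph{Necessity.} Given a representation, put $h_{jt}=\kappa u_j(t)$. Then \eqref{eq:normal} follows from \eqref{eq:foc}, and \eqref{eq:mono} holds for large $\kappa>0$.

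\emph{Sufficiency.} Interpolate the points $(t,h_{jt})$, $t\in V_j$, linearly and extend to $[0,1]$ with slope $-1$. If $V_j$ is empty, take $u_j(t)=-t$. The resulting $u_j$ is continuous and strictly decreasing. So $\nu_j=0$ and $c_j(t)=-\int_0^tu_j$ satisfy Assumption~\ref{asp}, and \eqref{eq:normal} is \eqref{eq:foc}.

\emph{Part (a).} Each inequality in \eqref{eq:sys} has polynomial encoding length. Separating \eqref{eq:normal} amounts to maximizing a linear function over each $\X^k$. One call to $\Opt(\X)$ does this, after clearing denominators and giving large negative coefficients to the elements outside $I^k$. For a polyhedron with a separation oracle and a known bound on the encoding length of its inequalities, the ellipsoid method finds a point or proves emptiness in polynomial time \citep[Chapter~6]{GLS}.

\emph{Part (b).} Fix $k$, and let $(B,D)$ be the local formulation at $v^k$. After factoring out $\ker B\cap\ker D$, we may assume that the matrices have at most $n+r$ columns. We claim that \eqref{eq:normal} holds for $k$ if and only if there are $g\in\R^n$ and $\pi\ge0$ with
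\begin{equation}\label{eq:local}
g_j=h_{j,p^k_j}\quad(j\in I^k),\qquad g^\top(p^k-v^k)=0,\qquad B^\top g=D^\top\pi.
\end{equation}
By Farkas' lemma, the last equation has a solution $\pi\ge0$ exactly when $v^k$ maximizes $g$ over $\X$. So \eqref{eq:local} gives $g^\top x\le g^\top v^k=g^\top p^k$ for all $x\in\X^k$, which is \eqref{eq:normal}.

Conversely, assume \eqref{eq:normal} and define $g$ on $I^k$ as in \eqref{eq:local}. Then $p^k$ maximizes $g$ over $\conv(\X^k)$. So does $v^k$, since it has positive weight in a decomposition of $p^k$. Taking $g_j$ sufficiently negative for $j\notin I^k$ makes $v^k$ a maximizer over all of $\X$, which proves the claim. The required program consists of \eqref{eq:mono} and one copy of \eqref{eq:local} for each $k$. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

We start with the second statement. The proof of Theorem~\ref{thm:test}(a) only optimizes over the feasible set of each menu. In an instance of $\Test(\X)$, that set is a copy of $\X$ with some coordinates fixed to zero, so the proof applies. To solve $\Comp(\X)$, maximize the number of prescribed values that are met. The rest of this subsection proves the first statement.

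\paragraph{Literals.}
A \emph{literal} $\ell$ on coordinate $j$ is one of the conditions $x_j=1$ and $x_j=0$. We write $\ell(x)=x_j$ or $\ell(x)=1-x_j$ accordingly, and $\bar\ell$ for the opposite literal. A set of literals is \emph{consistent} if it has at most one literal on each coordinate. A \emph{completion} of a set of literals is a member of $\X$ that satisfies all of them. Let $\Y$ be the family of sets that have a completion. It is closed under taking subsets, and $\Comp(\X)$ decides membership in it. We write $T+a$ and $T-a$ for adding and removing a literal.

A nonempty list of completions of $T$ is \emph{rich} if each coordinate that is constant on the list is constant on all completions of $T$. A rich list can be found with at most $2n$ oracle calls.

The \emph{value function} of a variant for a literal $\ell$ is $\phi(t)=u(t)$ if $\ell$ is $x_j=1$, and $\phi(t)=-u(1-t)$ otherwise. It is an arbitrary continuous strictly decreasing function. The variant's term in \eqref{eq:foc} equals $\phi(\ell(p))\,(\ell(x)-\ell(p))$.

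\paragraph{Pinning and locking.}
Every menu below contains exactly one variant of each element. We use two devices.

To \emph{pin} a variant of $j$ at a rational $t\in(0,1)$, we add the following observation. Spread weight $t$ evenly over those of the $n+1$ given members with $x_j=1$, and weight $1-t$ evenly over the rest. Both groups are nonempty by affine independence. On the other coordinates, use variants that occur nowhere else. The observed point is interior to $\conv(\X)$, so \eqref{eq:foc} says that all marginal utilities vanish there. The only effect on the remaining data is the constraint $u(t)=0$. In the same way we can make a value function vanish at any rational point of $(0,1)$.

A variant is \emph{fresh} if it occurs in only one observation, apart from a possible pin. Suppose a fresh unpinned variant is observed at $p_j\in\{0,1\}$. When constructing a representation, we may \emph{lock} it by giving it a very large marginal utility in favor of the observed value. Then \eqref{eq:foc} needs checking only for those $x$ with $x_j=p_j$.

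\paragraph{Links and forks.}
In the next two definitions the literals $a,b,c$ are distinct, lie outside $T$, and form a consistent set together with $T$.
\begin{itemize}
\item A \emph{link} $(T;a,b)$ has $T+a\in\Y$, $T+b\in\Y$ and $T+a+b\notin\Y$.
\item A \emph{fork} $(T;a,b,c)$ has $T+a\in\Y$, $T+b+c\in\Y$, $T+a+b\notin\Y$ and $T+a+c\notin\Y$.
\end{itemize}
A fork contains the links $(T;a,b)$ and $(T;a,c)$. By its literals we mean $a,b,c$. The algorithm stores each link it finds as an edge $ab$ in a graph on the $2n$ literals. Two literals are \emph{connected} if they lie in the same component of this graph.

Call a set $J$ disjoint from $T$ \emph{$T$-feasible} if $T\cup J\in\Y$. The first lemma is the standard local form of the matroid axiom \citep[Chapter~39]{Schrijver}.

\begin{lemma}\label{lem:aug}
Let $I,J$ be $T$-feasible, with $T\cup I\cup J$ consistent and $|I|<|J|$. Suppose that no $I+z$ with $z\in J\setminus I$ is $T$-feasible. Then a fork with literals in $I\cup J$ can be found in polynomial time.
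\end{lemma}
\begin{proof}
Since $\Y$ is closed under subsets, $I\not\subseteq J$. Take $a\in I\setminus J$, and try to add two literals of $J$ to $I-a$, one after the other, keeping the set $T$-feasible. If an attempt fails, the current set satisfies the hypothesis in place of $I$ and has fewer literals outside $J$, so we repeat with it. If $b$ and $c$ are both added, then $(T\cup(I-a);a,b,c)$ is a fork.
\end{proof}

\begin{lemma}[Optimizing with a fork]\label{lem:fork}
Let $S$ be a consistent set whose literals are all connected to a known fork, and let $w$ be positive integer weights on $S$. Then a maximum-weight subset of $S$ in $\Y$ can be found in oracle-polynomial time.
\end{lemma}
\begin{proof}
\emph{Copying and adding.} A \emph{register} is a literal together with a variant of its coordinate. Its \emph{content} is $y=\phi(1/2)$. Different registers use different variants.

For a link $(T;a,b)$, take completions of $T+a$ and $T+b$. The first violates $b$ and the second violates $a$. Observe their midpoint, using registers for $a$ and $b$ and fresh variants elsewhere. Pin the fresh variants at $1/2$ wherever the two completions differ. Both completions must be optimal, which forces $y_a=y_b$. Conversely, suppose $y_a=y_b\ge0$, and lock the coordinates where the completions agree. Each remaining $x$ satisfies $T$, and hence at most one of $a,b$. So \eqref{eq:foc} holds.

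For a fork, do the same with completions of $T+a$ and $T+b+c$ and three registers. This forces $y_a=y_b+y_c$. Conversely, \eqref{eq:foc} can be met whenever this equation holds with $y_b,y_c\ge0$, since a completion of $T+a$ violates both $b$ and $c$.

Create a register on a literal of the fork and pin it so that $\phi(3/4)=0$. Its content $y_0$ is then positive. We can copy a content along links into new registers, and add two contents at the fork. By doubling and adding, polynomially many observations create, for each $\ell\in S$, a new register whose content must equal $w_\ell y_0$. These observations are representable with $y_0=1$, whatever the slopes of the new registers' value functions.

\emph{Testing unique optimality.} Let $J$ be an inclusion-maximal subset of $S$ in $\Y$. Add one last observation, the average $p$ of a rich list of completions of $J$. By maximality, $\ell(p)=1$ on $J$ and $\ell(p)=0$ on $S\setminus J$. On $S$, use the registers just created. Give every other coordinate a fresh variant, pinned at $p_j$ if $0<p_j<1$ and at $1/2$ otherwise. These other coordinates contribute a nonnegative amount to \eqref{eq:foc} for every $x$. By richness, they contribute zero if $x$ completes $J$.

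We claim that the data are representable if and only if $J$ is the unique maximizer of $w$. Suppose $J'\ne J$ is a maximizer. It is maximal, so a completion $x$ of $J'$ satisfies exactly the literals $J'$ of $S$. The left side of \eqref{eq:foc} is then at least
\[
\sum_{\ell\in J'\setminus J}\phi_\ell(0)-\sum_{\ell\in J\setminus J'}\phi_\ell(1)\;>\;y_0\big(w(J')-w(J)\big)\;\ge\;0,
\]
so no representation exists. Now suppose $J$ is the unique maximizer. Take $y_0=1$ and give slope $-1/n$ to all variants in the last observation. The left side of \eqref{eq:foc} is zero for completions of $J$. For every other $x$ it is at most $-1+n\cdot\frac1{2n}<0$. This proves the claim.

\emph{Finding a better set.} If $J$ is not maximal, add a literal to it. Otherwise take $A\subseteq J$ and $Z\subseteq S\setminus J$. Apply the claim on $S\setminus Z$ with the positive weights
\[
w'=(n+1)\big(w+w(S)\mathbf 1_A\big)+\mathbf 1_J-\mathbf 1_{S\setminus J}.
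\]
For $J'\subseteq S\setminus Z$ we have
\[
w'(J)-w'(J')=(n+1)\big(w(J)-w(J')+w(S)\,|A\setminus J'|\big)+|J\triangle J'|.
\]
So $J$ fails to be the unique maximizer of $w'$ exactly when some $J'\in\Y$ has $A\subseteq J'\subseteq S\setminus Z$ and $w(J')>w(J)$.

Start from $A=Z=\emptyset$. If no such $J'$ exists, then $J$ is optimal. Otherwise go through the literals of $S$. Add each one to $A$ if it is in $J$, and to $Z$ if it is not, provided that such a $J'$ still exists. At the end, $J'$ must differ from $J$ on every literal that was not added. Hence $J'=J\triangle(S\setminus(A\cup Z))$.

\emph{Scaling.} As in \citet{SWZ}, optimize the weights $\lceil w/2^s\rceil$ for decreasing $s$, starting where they all equal one and ending at $s=0$. Each weight is twice its previous value, or one less than that. So an optimum for one phase is within $n$ of the optimum for the next, and each phase needs at most $n$ improvements.
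\end{proof}

\begin{lemma}[Certifying or finding a fork]\label{lem:check}
Let $S_0$ be consistent and let $B_0$ be an inclusion-maximal subset of $S_0$ in $\Y$. In oracle-polynomial time, one can either certify that $B_0$ has maximum size among the subsets of $S_0$ in $\Y$, or find a fork connected to a literal of $S_0$.
\end{lemma}
\begin{proof}
A \emph{state} $(T,S,B)$ consists of disjoint sets $T,S$ with consistent union, and a maximal $T$-feasible set $B\subseteq S$. It is \emph{tight} if no $T$-feasible subset of $S$ is larger than $B$. We first give a procedure that takes a state and does one of three things: it certifies tightness, returns a fork, or returns a state $(T,S',B')$ that is not tight. Each literal of the fork, or of $S'$, will be connected to a literal of $S$.

\emph{Splitting the state.} Discard the literals $\ell\in S$ with $T+\ell\notin\Y$. Join $i\in S\setminus B$ to $j\in B$ whenever $B+i-j$ is $T$-feasible. The state is tight if, for every component $C$ of this graph, $B\cap C$ is a largest $T$-feasible subset of $C$. Fix $C$ and put $B'=B\cap C$.

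Suppose $B'+i$ is $T$-feasible for some $i\in C\setminus B$. Extend it to a maximal $T$-feasible subset $I$ of $B+i$. The set $I$ omits a literal of $B$, since $B$ is maximal. It cannot omit exactly one, since that literal would be a neighbor of $i$ outside $C$. So $|I|<|B|$, and Lemma~\ref{lem:aug} gives a fork in $S$. We may therefore assume that $B'$ is maximal in $C$.

\emph{Closing a component.} Let $S'$ consist of $B'$ and all literals $\ell$, on coordinates not used by $T\cup B'$, such that
\[
T+\ell\in\Y\qquad\text{and}\qquad (T\cup B')+\ell\notin\Y.
\]
Then $C\subseteq S'$. The set $T\cup S'$ is consistent, because one of any two opposite literals extends $T\cup B'$ within $\Y$. So $(T,S',B')$ is a state. If $S'=B'$, there is nothing to check for $C$.

Otherwise, for each $\ell\in S'\setminus B'$, extend $\{\ell\}$ to a maximal $T$-feasible subset of $B'+\ell$. If the result is smaller than $B'$, Lemma~\ref{lem:aug} gives a fork with at least two literals in $B'$. If not, the result is $B'+\ell-j$ for some $j\in B'$, and we join $\ell$ to $j$. Together with the edges inside $C$, this gives a connected graph on $S'$. For each of its edges $ij$, with $j\in B'$, the set $B'+i-j$ is $T$-feasible and $B'+i$ is not. So each edge is a link, which we store.

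\emph{The query.} Form a list consisting of a rich list for $T\cup B'$ and one completion of $T\cup(B'+i-j)$ for each edge $ij$. If a listed member satisfies more than $|B'|$ literals of $S'$, then Lemma~\ref{lem:aug} with $I=B'$ gives a fork in $S'$. Otherwise each listed member satisfies exactly its prescribed literals of $S'$. Let $p$ be the average of the list. Then
\[
0<\ell(p)<1\quad(\ell\in S'),\qquad \sum_{\ell\in S'}\ell(p)=|B'|.
\]
Every coordinate at which $p$ is integral is constant on all completions of $T$. This is clear for the coordinates of $T$. Any other such coordinate is constant on the completions of $T\cup B'$, by richness. If it varied on the completions of $T$, one of its literals would belong to $S'$, and it would be fractional in $p$.

Observe $p$ with fresh variants. Pin each fractional coordinate outside $S'$ at $p_j$. For one literal $\ell_0\in S'$, pin the value function to vanish at $(1+\ell_0(p))/2$, so that $\phi_{\ell_0}(\ell_0(p))>0$.

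In any representation, all listed members are optimal. Comparing them along the edges shows that $\phi_\ell(\ell(p))$ takes a common value $\gamma>0$ on $S'$. For a completion $x$ of $T$, the left side of \eqref{eq:foc} is then
\[
\gamma\Big(\sum_{\ell\in S'}\ell(x)-|B'|\Big).
\]
So representability implies that $(T,S',B')$ is tight. Conversely, if this state is tight, we obtain a representation by taking $\gamma=1$ and locking the integral coordinates. One call to $\Test(\X)$ therefore decides whether it is tight. If it is, then $B'$ is also largest in $C$. If it is not, we return it. This completes the procedure.

\emph{Descent.} Run the procedure on $(\emptyset,S_0,B_0)$. We are done unless it returns a state $(T,S,B)$ that is not tight. In that case choose $e\in S$. For each $T'\in\{T+e,\,T+\bar e\}$ that lies in $\Y$, run the procedure on $(T',S-e,B_{T'})$, where $B_{T'}$ is any maximal $T'$-feasible subset of $S-e$. If a fork is returned, stop. If a state that is not tight is returned, continue from it. This can happen at most $n$ times, because $|T|$ increases.

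In the remaining case, all these states are tight. Every completion of $T$ satisfies $e$ or $\bar e$. Hence the larger of $B_{T+e}+e$ and $B_{T+\bar e}$, among those defined, is a largest $T$-feasible subset of $S$. It is larger than the maximal set $B$, so Lemma~\ref{lem:aug} gives a fork in $S$. Throughout the descent, each literal of $S$ is connected to a literal of $S_0$.
\end{proof}

\paragraph{The algorithm.}
Let $d\in\mathbb Z^n$ be the objective. For each $j$ with $d_j\neq0$, take the literal $x_j=1$ if $d_j>0$ and the literal $x_j=0$ if $d_j<0$, and give it weight $|d_j|$. These literals form a consistent set $\Lambda$. Any completion of a maximum-weight subset of $\Lambda$ in $\Y$ solves $\Opt(\X)$. We maintain a partition of $\Lambda$ into parts whose literals are mutually connected, starting from singletons.

We can optimize within any part $S$ as follows. Order it by decreasing weights $w_1\ge\dots\ge w_s$, put $w_{s+1}=0$, and let $S_t$ consist of the first $t$ literals. The greedy method gives $B\in\Y$ such that each $B\cap S_t$ is maximal in $S_t$. Apply Lemma~\ref{lem:check} to each of these prefixes. If all are certified, then every $J\subseteq S$ in $\Y$ satisfies
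\[
w(J)=\sum_{t=1}^s(w_t-w_{t+1})\,|J\cap S_t|\le\sum_{t=1}^s(w_t-w_{t+1})\,|B\cap S_t|=w(B),
\]
so $B$ is optimal. Otherwise we obtain a fork connected to $S$, and Lemma~\ref{lem:fork} finds an optimum.

If the union of the optima of the parts lies in $\Y$, it is optimal for $\Lambda$, because $\Y$ is closed under subsets. Otherwise, shrink the union to a minimal set $C\notin\Y$. This set contains literals $a,b$ from different parts, and $(C-a-b;a,b)$ is a link. Merge the two parts and repeat. There are at most $n-1$ merges. \qed

\subsection{Proof of Theorem \ref{thm:conp}}

\emph{Membership in coNP.} System \eqref{eq:sys} has at most $nK$ unknowns. If it is infeasible, then by Helly's theorem so is a subsystem of at most $nK+1$ inequalities. The members of the sets $\X^k$ that index these inequalities form a certificate, which can be checked by linear programming.

\emph{Part (a).} We reduce from the complement of subset sum. Let $a_1,\dots,a_m<b$ be positive integers, and let $L=\lfloor\log_2b\rfloor$. The knapsack has capacity $b$. It has the $m$ original items, an item $*$ of weight $a_*=b$, and two items $d_r,d_r'$ of weight $2^r$ for each $0\le r\le L$. Consider the following pairs of sets of equal weight:
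\begin{itemize}
\item $\{d_r\}$ and $\{d_r'\}$, for $r\le L$;
\item $\{d_r,d_r'\}$ and $\{d_{r+1}\}$, for $r<L$;
\item $\{j\}$ and the set of items $d_r$ given by the binary expansion of $a_j$, for $j\in[m]\cup\{*\}$.
\end{itemize}
For each pair of weight $s<b$, create a new item of weight $b-s$ and add it to both sets. All the sets now weigh exactly $b$. Observation 1 has every item on the menu, and $p^1$ is the average of these sets. Observation 2 has the menu $[m]\cup\{*\}$ and the single choice $\{*\}$.

Suppose the data are representable. The two sets of each pair have equal total marginal utility in observation 1. It follows that $u_j(p^1_j)=\gamma a_j$ for all $j\in[m]\cup\{*\}$, where $\gamma$ is the marginal utility of $d_0$. Also $0<p^1_j<1$ for these $j$. If some $J\subseteq[m]$ had weight $b$, then $\sum_{j\in J}u_j(0)>\gamma b>u_*(1)$, contradicting observation 2.

Conversely, suppose that no such $J$ exists. For each item $j$, of weight $a_j$, put $u_j(t)=a_j-(t-p^1_j)/(m+1)$. In observation 1 the marginal utilities are the weights, so every listed set is optimal. In observation 2, each feasible set other than $\{*\}$ is a subset of $[m]$ of weight at most $b-1$. Its value is at most $b-1+\frac m{m+1}\le u_*(1)$. So the data are representable.

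\emph{Part (b).} Given an undirected graph $G$ on $N\ge4$ nodes and a Hamiltonian cycle $H$ of $G$, it is NP-complete to decide whether $G$ has another Hamiltonian cycle \citep[see][]{MIT}. Let $\X$ be the set of tours of the complete graph on these nodes.

Observation 1 has the full menu and frequency $2/(N-1)$ on each edge. By symmetry, this is the average of all tours. It can be itemized with $N-1$ tours by Walecki's construction: label the nodes by $\mathbb Z_{N-1}\cup\{\infty\}$ and take all rotations of the tour $\infty,0,1,-1,2,-2,\dots$. The steps within $\mathbb Z_{N-1}$ have lengths $1,2,\dots,N-2$, so the rotations cover every edge exactly twice. Observation 2 has the edges of $G$ as its menu and the single choice $H$.

In a representation, all tours have the same value under $g=(u_j(p^1_j))_j$, since their average is optimal. If $G$ had another tour $H'$, then
\[
\sum_{j\in H'\setminus H}u_j(0)-\sum_{j\in H\setminus H'}u_j(1)>g(H')-g(H)=0,
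\]
contradicting observation 2. If $H$ is the only tour of $G$, then $u_j(t)=2/(N-1)-t$ represents both observations. \qed

\subsection{Proof of Theorem \ref{thm:dich}}

\emph{Part (a).} Each $\conv(\X^k)$ is a copy of a face of $\conv(\X)$, so its edges also change at most two coordinates. A vertex maximizes a linear function if and only if no adjacent vertex is better. Hence \eqref{eq:normal} holds exactly when no listed member is improved by a feasible change of one or two coordinates. These are the inequalities expressed by the non-strict arcs. The strict arcs express \eqref{eq:mono}. A cycle through a strict arc therefore makes \eqref{eq:sys} infeasible.

Suppose there is no such cycle. The graph has at most $2nK$ nodes. Number its strongly connected components in reverse topological order, and let $\rho(\alpha)\in[2nK]$ be the number of the component of node $\alpha$. Each arc $\alpha\to\beta$ has $\rho(\alpha)\ge\rho(\beta)$, with a gap of at least one if the arc is strict.

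Let $\bar\alpha$ be the node $\alpha$ with its sign reversed. By construction, each arc $\alpha\to\beta$ has a mirror arc $\bar\beta\to\bar\alpha$ of the same kind. Define $h(\alpha)=\rho(\alpha)-\rho(\bar\alpha)$. Then $h(\bar\alpha)=-h(\alpha)$, and $h(\alpha)\ge h(\beta)$ on each arc, with a gap of at least two on strict arcs. So $h_{jt}=h(j,t,+1)$ solves \eqref{eq:sys}. All drops lie between $2$ and $4nK$, which bounds the spread by $2nK$. The graph has $O(n^2R)$ arcs, and its strongly connected components can be found in linear time.

\emph{Part (b).} For fixed $\X$, membership in P follows from Theorem~\ref{thm:equiv}. For hardness, define an \emph{addition system} to be a set of equations $z_i+z_j=z_l$ in unknowns $z_1,\dots,z_M$, where $i=j$ is allowed.

We first note that it is P-hard to decide whether an addition system has a strictly positive solution. Feasibility of a system $Ay\le b$ with integer coefficients is P-hard \citep{DLR}. It is equivalent to feasibility of $Ay<b+2^{-L}\mathbf 1$, for a fixed polynomial $L$ in the input length \citep{GL}. The latter system is feasible exactly when
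\[
2^LA(y^+-y^-)+s=(2^Lb+\mathbf 1)\tau
\]
has a solution with $y^+,y^-,s,\tau$ all strictly positive. In each row, move the negative terms across and add $\tau$ to both sides. Build each side by doubling and adding, with a new unknown for every intermediate result. Express the equality of the two sides $z,z'$ by $z+\tau=z''$ and $z'+\tau=z''$. This can be done in logarithmic space.

\emph{The data.} Since $\X$ is not a delta-matroid, $\conv(\X)$ has an edge whose ends $v,v'$ differ on a set $E$ of at least three coordinates. Choose three elements of $E$, and give them the variants $\alpha_i$, $\beta_i$ and $\gamma_i$ respectively, for $0\le i\le M$. Every other element has one variant. Let $(i,j,l;t)$ denote the observation that uses $\alpha_i,\beta_j,\gamma_l$ and has frequency vector $tv+(1-t)v'$. Given an addition system, take the observations
\begin{gather*}
(0,0,0;\tfrac12),\qquad\quad (i,0,i;\tfrac12),\ \ (0,i,i;\tfrac12),\ \ (i,0,0;\tfrac34)\quad\text{for }i\in[M],\\
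(i,j,l;\tfrac12)\quad\text{for each equation }z_i+z_j=z_l.
\end{gather*}
We show that they are representable if and only if the system has a positive solution.

\emph{Necessity.} On each coordinate of $E$, use the value function (Section~\ref{app:equiv}) for the literal satisfied by $v$. Denote the value functions of $\alpha_i,\beta_i,\gamma_i$ by the same symbols, and let $\psi$ be the sum of the value functions of the other elements of $E$. Both $v$ and $v'$ are optimal in observation $(i,j,l;t)$, so
\begin{equation}\label{eq:tie}
\alpha_i(t)+\beta_j(t)+\gamma_l(t)+\psi(t)=0.
\end{equation}
Comparing $(i,0,i;\frac12)$ and $(0,i,i;\frac12)$ with $(0,0,0;\frac12)$ gives
\[
z_i:=\alpha_i(\tfrac12)-\alpha_0(\tfrac12)=\beta_i(\tfrac12)-\beta_0(\tfrac12)=\gamma_0(\tfrac12)-\gamma_i(\tfrac12).
\]
Observation $(i,j,l;\frac12)$ then gives $z_i+z_j=z_l$. Let $\Delta>0$ be the decrease of $\beta_0+\gamma_0+\psi$ from $\frac12$ to $\frac34$. Observation $(i,0,0;\frac34)$ gives $\alpha_i(\frac34)=\alpha_0(\frac12)+\Delta$. Therefore
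\begin{equation}\label{eq:drop}
0<\alpha_i(\tfrac12)-\alpha_i(\tfrac34)=z_i-\Delta\qquad(i\in[M]),
\end{equation}
and $z$ is a positive solution.

\emph{Sufficiency.} Let $z$ be a positive solution and put $z_0=0$. Choose $g\in\R^n$ whose maximizers over $\X$ are exactly $v$ and $v'$. For $j\notin E$, take any decreasing affine $u_j$ with $u_j(v_j)=g_j$. For the variants of $j\in E$, take affine value functions as follows. Their value at $\frac12$ is $(v_j-v'_j)g_j$, increased by $z_i$ for $\alpha_i$ and $\beta_i$, and decreased by $z_i$ for $\gamma_i$. Let $\delta=\min_{i\in[M]}z_i/|E|$. From $\frac12$ to $\frac34$, let $\alpha_i$ decrease by $z_i-(|E|-1)\delta>0$ for $i\in[M]$, and let all the others decrease by $\delta$.

Since $g^\top(v-v')=0$, equation \eqref{eq:tie} holds in every observation. So $v$ and $v'$ are always tied. The addition system is homogeneous, so we may scale $z$ toward zero. The marginal utilities in every observation then approach $g$. For small enough $z$, both $v$ and $v'$ beat all other members of $\X$, and \eqref{eq:foc} holds.

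\emph{The spread.} Apply the construction to the system $z_i+z_i=z_{i+1}$, $1\le i<M$. It produces $1+3M+(M-1)=4M$ observations, and they are representable. By \eqref{eq:drop}, in every representation the drops of $\alpha_M$ and $\alpha_1$ have ratio
\[
\frac{2^{M-1}z_1-\Delta}{z_1-\Delta}\ge 2^{M-1}.
\]
This completes the proof. \qed

\end{document}
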